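\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xopt}{x^\star}
\newcommand{\fopt}{f^\star}
\newcommand{\AAn}{\mathsf{AA}}
\newcommand{\AAr}{\mathsf{AA}\text{-}\mathsf{R}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\EM}{\mathsf{EM}}
\newcommand{\GMRES}{\mathsf{GMRES}}
\newcommand{\PCG}{\mathsf{PCG}}
\newcommand{\spa}{\mathrm{span}}
\newcommand{\cO}{\mathcal{O}}

\title{Descent of Anderson Accelerated Majorization--Minimization:\\
Failure Under Metric Mismatch and a Local Remedy\\ From Function Values}
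\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson acceleration ($\AAn$) with a function value safeguard is often applied to majorization--minimization ($\MM$) schemes such as the $\EM$ algorithm. Near a minimizer, a smooth $\MM$ scheme acts as a gradient method in a metric $P$ that $\AAn$ does not use. For $P$ a multiple of the identity, restarted $\AAn$ is known to be a descent method on convex quadratics. We prove that this fails for every other $P$. There are strongly convex quadratics on which the plain scheme contracts by $1-1/\kappa$, yet all unregularized $\AAn$ steps with memory below the dimension go uphill during the first $\Omega(\kappa)$ iterations. For generic eigenvectors and one sufficiently slow mode, we also compute the exact rate of restarted $\AAn$ on an open set of starting points; for odd memory it diverges.

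We then show that the recorded objective values contain the missing metric. On quadratics, $f(\sum_i\alpha_ix^{2i})=\sum_{i,j}\alpha_i\alpha_jf(x^{i+j})$ whenever $\sum_i\alpha_i=1$. This yields an affine invariant extrapolation that needs no gradients and no inner products of iterates. Near a minimizer with quadratic growth of a smooth $\MM$ problem, it never increases the objective, without any conditioning assumption on the iterates. Up to higher-order terms, it turns $2m$ plain steps into at least the progress of $m$ preconditioned conjugate gradient steps. The factor two is optimal for weights computed from these values.
\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}~f(x)
\end{equation}
and a fixed-point scheme $x^{k+1}=g(x^k)$ that decreases $f$ in every step. Our main examples are majorization--minimization ($\MM$) schemes \cite{Lange}, in which $g(x)$ minimizes an upper model of $f$ that is exact at $x$. They include the $\EM$ algorithm \cite{DLR} and the local-global solvers of geometry processing \cite{Peng}. If the model is smooth, then at a minimizer $\xopt$ we have
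\begin{equation}\label{eq:jac}
g'(\xopt)=I-P^{-1}\nabla^2f(\xopt),\qquad P\succeq\nabla^2f(\xopt),
\end{equation}
where $P$ is the Hessian of the model. The gradient method with step size $1/L$ is the case $P=LI$. In the other examples, $P$ is typically far from a multiple of the identity and is often never formed.

Anderson acceleration ($\AAn$) \cite{Anderson} treats $g$ as a black box. With $h(x):=g(x)-x$ and stored iterates $x^{t_0},\dots,x^{t_k}$, $k\ge1$, it solves
\begin{equation}\label{eq:ls}
\min_{\alpha}~\Big\|{\sum}_{i=0}^k\alpha_ih(x^{t_i})\Big\|\quad\text{subject to}\quad{\sum}_{i=0}^k\alpha_i=1
\end{equation}
and proposes the \emph{candidate}
\begin{equation}\label{eq:cand}
x_{\AAn}={\sum}_{i=0}^k\alpha_i\big(x^{t_i}+\beta h(x^{t_i})\big),\qquad\beta\in[0,1].
\end{equation}
A safeguard then evaluates $f$ and takes the plain step if the candidate is not good enough.

Ouyang, Liu, and Milzarek \cite{OLM} gave a theoretical basis for this practice. For the gradient method, they proved that restarted $\AAn$ locally decreases $f$ at least as much as the plain step, up to a cubic error term, provided that the matrices of iterate differences stay well conditioned. As a consequence, their safeguard eventually accepts all candidates. Their work was motivated in part by safeguarded solvers such as \cite{Peng}, in which $P$ is not a multiple of the identity. This leaves the following question.
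\begin{center}
\begin{minipage}{0.9\textwidth}
\textit{Does Anderson acceleration remain a descent method for general $\MM$ schemes? If not, can the mixing coefficients be chosen so that it does, using only $g$ and $f$?}
\end{minipage}
\end{center}
We answer the first part in the negative for every $P$ that is not a multiple of the identity. We answer the second part in the affirmative near a minimizer.

\subsection{Related Work and Literature}
On linear problems, $\AAn$ is closely tied to $\GMRES$ \cite{WN,PE}. The convergence theory in \cite{TK} assumes that $g$ contracts in the norm used in \eqref{eq:ls}, and the analysis of restarted $\AAn$ in \cite{WBLY} assumes that $I-g'(\xopt)$ has a positive definite symmetric part. Improved rates are known for symmetric Jacobians \cite{GLZ,KDS}; see also \cite{LZ}. None of these hypotheses follows from \eqref{eq:jac}. The effect of the norm in \eqref{eq:ls} is studied for elliptic problems in \cite{YTA}. Function value safeguards are used in \cite{Peng,HV,OLM}.

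It is classical that eigenvalues do not control $\GMRES$ for strongly nonnormal matrices \cite{GPS}, and that restarted $\GMRES$ can stagnate \cite{Embree}. Recently, $\AAn$ was shown to diverge from some starting points on well-conditioned nonquadratic objectives \cite{QLD}. In our examples the objective is quadratic, the matrix $P$ is prescribed and may be arbitrarily close to $I$, and the bad starting points form an open cone with apex at the solution.

Conjugate gradient acceleration of $\EM$ is possible if gradients are available \cite{JJ}, or by line and subspace searches that need further function values \cite{HL}. Energies enter the mixing coefficients in \cite{KSC}, together with derivative information. Aitken extrapolation of the log-likelihood is used to estimate its limit \cite{Boehning}, and topological Shanks transformations compute weights from a linear functional of the iterates \cite{BRS}.

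Our extrapolation combines three known ideas. Gram matrices of Krylov bases are Hankel matrices of moments \cite{GM}. A Chebyshev recursion gives modified moments \cite{GK} and a Toeplitz-plus-Hankel structure \cite{DMTZ}. Regularized weights can be analyzed by comparison with a fixed polynomial \cite{SdB}. What appears to be new is that the objective values along an $\MM$ run are already the required moments, and that this leads to an exact descent guarantee.

\subsection{Contributions}
The first two results concern strongly convex quadratics, the unregularized weights \eqref{eq:ls}, and an arbitrary $P\succ0$ that is not a multiple of the identity.
\begin{itemize}
\item We construct problems with plain convergence factor $1-1/\kappa$ on which all candidates with memory below $n$ go uphill for $\Omega(\kappa)$ iterations, with a constant depending on $P$. This holds for any window, restart rule, and damping $\beta\in[0,1]$. With the $P$-norm in \eqref{eq:ls}, restarted $\AAn$ solves the same problems at a rate independent of $\kappa$ (Theorem~\ref{thm:all}).
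\item For almost all eigenvectors and a sufficiently small lowest eigenvalue, restarted $\AAn$ with memory $m<n$ is trapped in the $m+1$ slowest modes, assumed simple, from an open set of starting points. We compute its rate exactly. It diverges if $m$ is odd (Theorem~\ref{thm:trap}). If $m$ is even, the safeguard can reject $m-1$ out of $m$ candidates forever, while a cycle of $m+1$ steps gains no more than $m+2$ plain steps (Theorem~\ref{thm:safe}).
\item We compute the weights from objective values instead. For smooth $\MM$ schemes near a possibly nonisolated minimizer with quadratic growth, the extrapolated point is never worse than the last iterate. There is no error term and no conditioning assumption. Up to higher-order terms, $2m$ evaluations of $g$ achieve the progress of $m$ steps of the preconditioned conjugate gradient method ($\PCG$) with the unknown preconditioner $P$ (Theorem~\ref{thm:main}). We prove a global-to-local transition result (Theorem~\ref{thm:global}) and show that the factor two is optimal for such weights (Proposition~\ref{prop:two}).
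\end{itemize}

\subsection{Organization}
Section~\ref{sec:setting} contains the assumptions and the restarted method. Section~\ref{sec:neg} proves the results on metric mismatch. Section~\ref{sec:pos} introduces and analyzes the function value-based extrapolation.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. For $B\succeq0$, we set $\langle x,y\rangle_B:=x^\top By$ and $\|x\|_B^2:=\langle x,x\rangle_B$. A matrix is \emph{scalar} if it is a multiple of $I$. We set $[k]:=\{1,\dots,k\}$. The set of real polynomials $p$ with $\deg p\le k$ and $p(0)=1$ is $\mathcal P_k$. The Chebyshev polynomials of the first and second kind are $T_k$ and $U_k$.

\section{Anderson Acceleration of \texorpdfstring{$\MM$}{MM} Schemes}\label{sec:setting}
We work with the following conditions.
\begin{assum}\label{assum}
There are a point $\xopt$, a closed ball $\mathbb B$ of positive radius centered at $\xopt$, and $\kappa>1$ such that, with $\fopt:=f(\xopt)$ and $S:=\{x\in\mathbb B:f(x)=\fopt\}$:
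\begin{enumerate}[label=\textup{(A.\arabic*)},itemsep=0pt]
\item\label{A1} The maps $f$ and $g$ are continuous on $\R^n$, and $f(g(x))<f(x)$ whenever $g(x)\ne x$.
\item\label{A2} On $\mathbb B$, the derivatives $\nabla^2f$ and $g'$ exist and are Lipschitz continuous, and $f(x)-\fopt\ge c_0\,\mathrm{dist}(x,S)^2$ for some $c_0>0$.
\item\label{A3} Each $\bar x\in S$ is a fixed point of $g$, and $g'(\bar x)=I-P^{-1}\nabla^2f(\bar x)$ for some $P=P(\bar x)\succ0$. The matrices $P$ and $P^{-1}$ are bounded on $S$, and the eigenvalues of $P^{-1}\nabla^2f(\bar x)$ lie in $\{0\}\cup[1/\kappa,1]$.
\end{enumerate}
\end{assum}
To see where \ref{A3} comes from, let $u(y,x)\ge f(y)$ be a $C^3$ model with $u(x,x)=f(x)$, and let the continuous map $g$ select a minimizer of $u(\cdot,x)$. Then $\nabla_yu(x,x)=\nabla f(x)$ and $\nabla_yu(g(x),x)=0$. At a fixed point with $P:=\nabla^2_{yy}u(\xopt,\xopt)\succ0$, differentiating both identities gives \eqref{eq:jac}. If in addition $\nabla^2f(\xopt)\succ0$, then \ref{A2} and \ref{A3} hold with $S=\{\xopt\}$.

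Algorithm~\ref{alg:aar} shows one cycle of restarted $\AAn$, denoted by $\AAr$ as in \cite{OLM}. Without a safeguard, every candidate is accepted. A \emph{descent test} is any rule that rejects the candidate if $f(x^k_{\AAn})>f(x^k)$ and accepts it if $f(x^k_{\AAn})<f(g(x^k))$.

\begin{algorithm}[ht]
\caption{One cycle of $\AAr$ with memory $m$}\label{alg:aar}
\begin{algorithmic}[1]
\STATE Given $x^0$, set $x^1=g(x^0)$.
\FOR{$k=1,\dots,m$}
\STATE Form $x^k_{\AAn}$ from $x^0,\dots,x^k$ by \eqref{eq:ls} and \eqref{eq:cand} with $\beta=1$.
\STATE Set $x^{k+1}=x^k_{\AAn}$ if the candidate is accepted, and $x^{k+1}=g(x^k)$ otherwise.
\ENDFOR
\STATE Start the next cycle at $x^{m+1}$.
\end{algorithmic}
\end{algorithm}

A change of variables turns any inner product in \eqref{eq:ls} into the Euclidean one. Thus, the case of a nonscalar $P$ covers every mismatch between the two metrics.

\section{Loss of Descent Under Metric Mismatch}\label{sec:neg}
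Throughout this section, $P\in\R^{n\times n}$ is a fixed symmetric positive definite matrix that is not scalar. Given a $P$-orthonormal basis $v_0,\dots,v_{n-1}$ and numbers $\lambda_0,\dots,\lambda_{n-1}\in(0,1]$, we define $A$ by $Av_i=\lambda_iv_i$ and set
\begin{equation}\label{eq:quad}
H:=PA,\qquad f(x):=\tfrac12x^\top Hx,\qquad g(x):=x-P^{-1}\nabla f(x)=(I-A)x.
\end{equation}
Every $H$ with $0\prec H\preceq P$ arises in this way, and $g$ is the $\MM$ map of the quadratic model with Hessian $P$. For vectors $r$ and $s$, the numbers $r_i$ and $s_i$ are their coordinates in this basis. With $r=Ax=-h(x)$, we have
\begin{equation}\label{eq:energy}
2f(x)={\sum}_{i=0}^{n-1}r_i^2/\lambda_i.
\end{equation}

\subsection{Statement of the Results}
The first theorem applies to windowed and restarted variants alike.

\begin{thm}\label{thm:all}
There are $c,\kappa_0>0$ and a nonempty open cone $\mathcal C$, depending only on $P$, with the following property. For every $\kappa\ge\kappa_0$, there is a problem \eqref{eq:quad} with $\min_i\lambda_i=1/\kappa$ such that, for all $x^0\in\mathcal C$ and the plain iterates $x^{t+1}=g(x^t)$:
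\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item Every candidate \eqref{eq:cand} formed from at least two and at most $n$ of the iterates $x^t$ with $t\le c\kappa$ satisfies $f(x_{\AAn})\ge(1+c)f(x^0)$.
\item We have $f(x^t)\ge f(x^0)/2$ for all $t\le c\kappa$.
\item If \eqref{eq:ls} is posed in the $P$-norm instead, then each cycle of $\AAr$ without safeguard, with any $m\ge1$, multiplies $\|h\|_P$ by at most $1-c$.
\end{enumerate}
\end{thm}

Consider any scheme that forms its candidates from at most $n$ of its own iterates and takes the plain step when a candidate increases $f$. By (i) and (ii), it reproduces the plain iteration and needs $\Omega(\kappa)$ steps to halve $f$. By (iii), the norm in \eqref{eq:ls} is the only cause.

For $P=LI$, the inequality $f(x^{k+1})\le f(g(x^k))$ holds for $\AAr$ without safeguard on every problem \eqref{eq:quad}; see \cite[Sections 3.3 and 3.5]{OLM}. Together with (i), this shows that \emph{$\AAr$ is a descent method on all problems \eqref{eq:quad} if and only if $P$ is scalar}.

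The next theorem shows that the failure is generic and can last forever. Here, ``almost every'' refers to the Haar measure on the set of $P$-orthonormal bases.

\begin{thm}\label{thm:trap}
Let $1\le m\le n-1$. Fix $0<\lambda_1<\dots<\lambda_m<1$ and $\lambda_i\in(\lambda_m,1]$ for $i>m$. For almost every $P$-orthonormal basis and all sufficiently small $\lambda_0>0$, there is a nonempty open cone of starting points for which $\AAr$ without safeguard satisfies
\begin{equation}\label{eq:zeta}
\lim_{j\to\infty}\zeta^{-j}x^{j(m+1)}\in\R^n\setminus\{0\},\qquad\text{where}\quad
\zeta:=\Big(1+(-1)^m\prod_{i=0}^m\frac{\lambda_i}{1-\lambda_i}\Big)^{-1}.
\end{equation}
In particular, the iterates diverge if $m$ is odd.
\end{thm}

The threshold for $\lambda_0$ depends on $P$, the basis, and the other eigenvalues, but the rate $\zeta$ depends on the eigenvalues only. If $m$ is even and $\lambda_1,\dots,\lambda_m$ are small, then $1-\zeta\approx\lambda_0\lambda_1\cdots\lambda_m$. A whole cycle then achieves much less than one plain step. A safeguard excludes this, but it need not restore a speed-up.

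\begin{thm}\label{thm:safe}
Let $m$ be even with $2\le m\le n-1$. For every sufficiently large $\kappa$, there are a problem \eqref{eq:quad} with $\min_i\lambda_i=1/\kappa$ and a nonempty open cone of starting points on which $\AAr$ with any descent test behaves as follows. In every cycle, the first $m-1$ candidates are rejected and the last one is accepted. Moreover, \eqref{eq:zeta} holds with $\zeta\ge(1-1/\kappa)^{m+2}$.
\end{thm}

For comparison, if $P$ is scalar and $\kappa$ is large, the Chebyshev bound makes a cycle worth about $2m^2$ plain steps or more.

\subsection{Connecting \texorpdfstring{$\AAn$}{AA} and a Singular Least-Squares Problem}
All three proofs start from the limit $\lambda_0=0$. There, $f$ is no longer described by \eqref{eq:energy}, but the least-squares problems still make sense.

If $Ar,\dots,A^kr$ are linearly independent, then $\|p(A)r\|$ has a unique minimizer $p_k=p_k(\cdot\,;A,r)$ in $\mathcal P_k$, the $\GMRES$ polynomial. By the normal equations, its coefficients are rational and smooth functions of $(A,r)$ near any such pair, also when $A$ is singular. We set
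\[ Q_k(\lambda):=(1-\lambda)p_k(\lambda). \]

We recall the link with Algorithm~\ref{alg:aar}; cf.\ \cite{WN,PE}. Let $r=Ax^0$, let $Ar,\dots,A^mr$ be independent, and suppose that $\deg p_k=k$ for all $k\in[m]$. Then
\begin{equation}\label{eq:link}
Ax^k_{\AAn}=Q_k(A)r\qquad\text{for all }k\in[m],
\end{equation}
whichever candidates are accepted. Indeed, suppose that for each $j\le k$ the vector $Ax^j$ is obtained from $r$ by a polynomial in $\mathcal P_j$ of exact degree $j$. The affine hull of these polynomials is $\mathcal P_k$, which gives \eqref{eq:link} for this $k$. Both possible choices of $x^{k+1}$ then correspond to polynomials of exact degree $k+1$.

Given a basis and $m\in[n-1]$, let $s$ be the unique vector in $v_0+\spa\{v_1,\dots,v_m\}$ that is orthogonal to $v_1,\dots,v_m$ in the \emph{Euclidean} inner product. For a scalar matrix $P$, we would have $s=v_0$.

\begin{lem}\label{lem:basis}
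For every $w\in\R^m\setminus\{0\}$, there is a $P$-orthonormal basis with $(s_1,\dots,s_m)=\sigma w$ for some $\sigma\in(0,1]$.
\end{lem}
\begin{proof}
Let $\|v_0\|_P=1$ and set $\tilde s:=Pv_0/\|Pv_0\|^2$. Then $d:=\tilde s-v_0$ is $P$-orthogonal to $v_0$. It depends continuously on $v_0$ and vanishes exactly when $v_0$ is an eigenvector of $P$. Since $P$ is not scalar, the vectors that are not eigenvectors are dense. We can therefore choose $v_0$ with $0<\|d\|_P\le\|w\|$.

Set $\sigma:=\|d\|_P/\|w\|$ and complete $v_0$ to a $P$-orthonormal basis such that $d=\sigma\sum_{i\in[m]}w_iv_i$. For $i\ge1$, we have $\tilde s^\top v_i=\langle v_0,v_i\rangle_P/\|Pv_0\|^2=0$. Hence $s=\tilde s$.
\end{proof}

\begin{lem}\label{lem:target}
Let $\lambda_0=0$ and let $\lambda_1,\dots,\lambda_m$ be distinct and positive. Let $r=v_0+\sum_{i\in[m]}r_iv_i$ with all $r_i\ne0$. Then $Ar,\dots,A^mr$ form a basis of $\spa\{v_1,\dots,v_m\}$, and
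\[ \|p(A)r\|^2=\|s\|^2+\|p(A)r-s\|^2\qquad\text{for all }p\in\mathcal P_m. \]
In particular, $p_m(A)r=s$.
\end{lem}
\begin{proof}
The first claim follows from the Vandermonde determinant. Since $p(0)=1$, the vector $p(A)r-s$ lies in $\spa\{v_1,\dots,v_m\}$ and is thus orthogonal to $s$.
\end{proof}

Lemma~\ref{lem:target} contains the mechanism. The least-squares problem cannot reduce the slow component of the residual. It therefore steers the fast components to the nonzero values $s_1,\dots,s_m$ instead of removing them, even if this means running the iteration backwards.

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
We apply Lemma~\ref{lem:basis} with $m=n-1$ and $w=(1,\dots,1)$. Fix distinct $\lambda_1,\dots,\lambda_{n-1}\in(0,1]$ and set
\[ \bar r:=v_0+{\sum}_{i=1}^{n-1}\frac{s_i}{1+\lambda_i}\,v_i. \]
For $\lambda_0=0$, we have $(I+A)\bar r=s$. Lemma~\ref{lem:target} then gives $p_k(\lambda;A,\bar r)=1+\lambda$ for every $k\in[n-1]$.

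By continuity, we can fix $0<\lambda_0<\min_{i\ge1}\lambda_i$ such that $A\bar r,\dots,A^{n-1}\bar r$ remain independent and the polynomials $(p_k(\lambda)-1)/\lambda$ are positive on $[0,1]$. Call the resulting matrix $A_1$ and set $\Phi(r):=\sum_ir_i^2/\lambda_i$. Since $p_k(\lambda_i)>1$ for all $i$, there is $c_1>0$ with
\begin{equation}\label{eq:up}
\Phi(p_k(A_1)\bar r)\ge(1+2c_1)\Phi(\bar r)\qquad\text{for all }k\in[n-1].
\end{equation}

We now take problem \eqref{eq:quad} with the matrix $\varepsilon A_1$, where $\varepsilon:=1/(\kappa\lambda_0)<1$. Then $f(x)=\frac\varepsilon2\Phi(A_1x)$ and $h(x)=-\varepsilon A_1x$. Put
\[ r:=A_1x^0,\qquad B:=-\varepsilon^{-1}\log(I-\varepsilon A_1),\qquad\varphi(\tau):=e^{-\tau B}r. \]
We have $A_1x^t=\varphi(\varepsilon t)$, and $B\to A_1$ as $\varepsilon\to0$.

Let $k\in[n-1]$, and let $\tau_j:=\varepsilon t_j$, $0\le j\le k$, be distinct points of an interval $[0,\bar\tau]$. By Newton's interpolation formula, the affine hull of the vectors $\varphi(\tau_j)$ is $z_0+\spa\{z_1,\dots,z_k\}$, where
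\[ z_j:=(-1)^jj!\,\varphi[\tau_0,\dots,\tau_j] \]
are scaled divided differences. By the Hermite--Genocchi formula, $z_j$ is an average of $B^j\varphi(\tau)$ over $\tau\in[0,\bar\tau]$. Hence $z_j\to A_1^j\bar r$ as $(\varepsilon,\bar\tau,r)\to(0,0,\bar r)$, uniformly in the nodes.

The limits of $z_1,\dots,z_k$ are independent. Thus the weights \eqref{eq:ls} are eventually unique, and the point $\hat r$ of least norm in the affine hull tends uniformly to $p_k(A_1)\bar r$. The same is true for $A_1x_{\AAn}=(I-\beta\varepsilon A_1)\hat r$, uniformly in $\beta\in[0,1]$. By \eqref{eq:up}, there are $\bar\varepsilon,\bar\tau>0$ and an open ball $\mathcal N$ around $\bar r$ such that
\[ f(x_{\AAn})\ge(1+c_1)f(x^0)\qquad\text{and}\qquad f(x^t)\ge f(x^0)/2 \]
whenever $\varepsilon\le\bar\varepsilon$, $r\in\mathcal N$, and all indices involved are at most $\bar\tau/\varepsilon=\bar\tau\lambda_0\kappa$. Both inequalities are invariant under scaling of $x^0$. This proves (i) and (ii) on the cone generated by $A_1^{-1}\mathcal N$, with $c:=\min\{c_1,\bar\tau\lambda_0,\lambda_0\}$.

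For (iii), the affine hull of $A_1x^0$ and $A_1x^1$ contains $(I-A_1)r$, whose $P$-norm is at most $(1-\lambda_0)\|r\|_P$. The last least-squares problem of the cycle does at least as well, and $I-\varepsilon A_1$ is nonexpansive in the $P$-norm.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}
Fix $\lambda_1,\dots,\lambda_{n-1}$ as in the theorem. For a given basis, we now set
\[ \bar r:=v_0+{\sum}_{i=1}^m(1-\lambda_i)s_iv_i, \]
which equals $(I-A)s$ when $\lambda_0=0$. We call the basis \emph{regular} if $s_1,\dots,s_m\ne0$ and if, for $\lambda_0=0$, we have $\deg p_k(\cdot\,;A,\bar r)=k$ for all $k\in[m]$.

\begin{lem}\label{lem:graded}
Let $\lambda_0=0$. For $\theta\in(0,1)$, choose a basis by Lemma~\ref{lem:basis} with $w=(\theta,\theta^2,\dots,\theta^m)$. As $\theta\to0$, the polynomials $Q_k$ associated with $(A,\bar r)$ satisfy
\begin{equation}\label{eq:limitQ}
Q_k(\lambda)\to1-\lambda\prod_{i=1}^k\frac{\lambda-\lambda_i}{1-\lambda_i},\qquad k\in[m].
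\end{equation}
Moreover, almost every $P$-orthonormal basis is regular.
\end{lem}
\begin{proof}
Let $\pi\in\mathcal P_k$ interpolate $1/(1-\lambda)$ at $\lambda_1,\dots,\lambda_k$. The coordinates $0,\dots,k$ of $\pi(A)\bar r-s$ vanish, so its norm is $\cO(\sigma\theta^{k+1})$. By Lemma~\ref{lem:target} and the equivalence of $\|\cdot\|$ and $\|\cdot\|_P$, we obtain
\[ \|p_k(A)\bar r-s\|_P=\cO(\sigma\theta^{k+1}), \]
with a constant that depends only on $P$ and the eigenvalues. For $i\in[k]$, the $i$-th coordinate of this vector is $(Q_k(\lambda_i)-1)\sigma\theta^i$. Hence $Q_k(\lambda_i)\to1$. Together with $Q_k(0)=1$, $Q_k(1)=0$, and $\deg Q_k\le k+1$, this gives \eqref{eq:limitQ}.

The limit has exact degree $k+1$, so regular bases exist. The numbers $s_i$ and the leading coefficients of the $p_k$ are rational functions of the entries of the basis. Thus, the bases that are not regular lie in the zero set of a polynomial that does not vanish at some regular basis. The $P$-orthonormal bases form a real analytic manifold with two connected components. These are exchanged by $v_0\mapsto-v_0$, which preserves regularity. A nonzero analytic function on a connected manifold vanishes only on a null set, which proves the last claim.
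\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Fix a regular basis. We describe the direction of a residual $r$ by $y:=(r_1,\dots,r_{n-1})/r_0$ and let $\bar y$ correspond to $\bar r$. For $(y,\lambda_0)$ near $(\bar y,0)$ with $\lambda_0>0$, the hypotheses of \eqref{eq:link} hold. One cycle then multiplies $r_0$ by $Q_m(\lambda_0)$ and maps $y$ to $\Psi(y,\lambda_0)$, where
\[ \Psi_i(y,\lambda_0):=\frac{Q_m(\lambda_i)}{Q_m(\lambda_0)}\,y_i . \]
The polynomial $Q_m$ depends smoothly on $(y,\lambda_0)$, so $\Psi$ is smooth in a full neighborhood of $(\bar y,0)$.

We first let $\lambda_0=0$. Set $\mathcal L:=\{y:y_i=0\text{ for all }i>m\}$. By Lemma~\ref{lem:target}, we have $\Psi(y,0)=\bar y$ for all $y\in\mathcal L$ near $\bar y$. Hence $\bar y$ is a fixed point, and the Jacobian $J:=D_y\Psi(\bar y,0)$ vanishes on $\mathcal L$. At this fixed point, $Q_m(\lambda_i)=1$ for $i\in[m]$, so $Q_m$ equals the right-hand side of \eqref{eq:limitQ} with $k=m$. For $i>m$, we have $\bar y_i=0$ and $\lambda_i\in(\lambda_m,1]$. Therefore, the only possibly nonzero entry in the $i$-th row of $J$ is
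\[ J_{ii}=Q_m(\lambda_i)\in[0,1). \]
It follows that $J$ has spectral radius less than one.

Choose a norm in which $J$ is a strict contraction. For every sufficiently small closed ball $Y$ around $\bar y$ and all sufficiently small $\lambda_0>0$, the map $\Psi(\cdot,\lambda_0)$ is a contraction of $Y$ into itself. We take $Y$ so small that $y_1,\dots,y_m\ne0$ on $Y$. At the fixed point of this contraction, $Q_m$ must then take a common value $\zeta$ at $\lambda_0,\dots,\lambda_m$. Since $\deg Q_m\le m+1$ and $Q_m(1)=0$, we obtain
\[ Q_m(\lambda)=\zeta\Big(1-\prod_{i=0}^m\frac{\lambda-\lambda_i}{1-\lambda_i}\Big). \]
The condition $Q_m(0)=1$ now gives the formula for $\zeta$ in \eqref{eq:zeta}.

Let the direction of $Ax^0$ lie in the interior of $Y$. The directions converge geometrically, so the multipliers $Q_m(\lambda_0)$ converge geometrically to $\zeta$. They are positive if $\lambda_0$ is small. Hence the product of their ratios to $\zeta$ has a positive limit, which proves \eqref{eq:zeta}. For odd $m$ and small $\lambda_0$, we have $\zeta>1$.
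\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}
\begin{proof}
Set $\Pi_k:=\prod_{i\in[k]}\lambda_i/(1-\lambda_i)$. Choose $0<\lambda_1<\dots<\lambda_{m-1}<1/2$, so that $\Pi_k<1$ for $k\in[m-1]$. Then choose $\lambda_m\in(1/2,1)$ with $\Pi_m=m+3/2$, and let $\lambda_i=1$ for $i>m$.

Let $r_0=1$ and suppose that $Ax=Q(A)r$ with $Q(0)=1$. By \eqref{eq:energy},
\begin{equation}\label{eq:renorm}
2f(x)-\frac1{\lambda_0}=\frac{Q(\lambda_0)^2-1}{\lambda_0}+\sum_{i\ge1}\frac{Q(\lambda_i)^2y_i^2}{\lambda_i}.
\end{equation}
The right-hand side extends continuously to $\lambda_0=0$, where its first term equals $2Q'(0)$. We evaluate it at $(y,\lambda_0)=(\bar y,0)$ for the bases of Lemma~\ref{lem:graded} and let $\theta\to0$. Then $\bar y\to0$. The limit of \eqref{eq:renorm} is $-2k$ for the plain polynomial $(1-\lambda)^k$. By \eqref{eq:limitQ}, it is $-2(-1)^k\Pi_k$ for $Q_k$. Since $m$ is even,
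\[ -2(-1)^k\Pi_k>-2k\quad\text{for }k\in[m-1],\qquad -2(-1)^m\Pi_m<-2(m+1). \]

Fix $\theta$ so small that the basis is regular and the corresponding strict inequalities between the values of \eqref{eq:renorm} hold at $(\bar y,0)$. They persist for $y\in Y$ and $\lambda_0=1/\kappa$ if $Y$ is small and $\kappa$ is large. By \eqref{eq:link} and induction on $k$, every descent test rejects the candidates $1,\dots,m-1$, and it accepts candidate $m$.

The cycle map is therefore the same map $\Psi$ as in the previous proof, and \eqref{eq:zeta} follows. With $a:=\lambda_0/(1-\lambda_0)$, Bernoulli's inequality gives
\[ \zeta=\big(1+(m+\tfrac32)a\big)^{-1}\ge(1+a)^{-(m+2)}=(1-\lambda_0)^{m+2}.\qedhere \]
\end{proof}

\begin{remark}
In Theorems~\ref{thm:trap} and~\ref{thm:safe}, the normalized matrices of iterate differences converge to matrices of full column rank. The conditioning assumption of \cite{OLM} thus holds along these runs, and the mixing coefficients are bounded.
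\end{remark}

\section{A Function Value-Based Extrapolation}\label{sec:pos}
We return to the general setting of Assumption~\ref{assum}. A safeguard evaluates $f$ at every step and uses the result for a single comparison. We now use these values to compute the weights.

\subsection{Connecting Function Values and Gram Matrices}
Fix $m\ge1$ and $\omega\in\{0,1\}$. Starting from $x^0$, we generate
\begin{equation}\label{eq:base}
x^1=g(x^0),\qquad x^{t+1}=(1+\omega)g(x^t)-\omega x^{t-1},\quad t\in[2m-1].
\end{equation}
For $\omega=0$, this is the unmodified $\MM$ iteration. The choice $\omega=1$ is a Chebyshev recursion, which will give better constants for large $m$. We set $F_t:=f(x^t)$ and
\begin{equation}\label{eq:G}
G_{ij}:=F_{i+j}+\omega\big(F_{|i-j|}-F_0\big),\quad0\le i,j\le m,\qquad x(\alpha):={\sum}_{i=0}^m\alpha_ix^{2i}.
\end{equation}
Let $\mathcal A:=\{\alpha\in\R^{m+1}:\sum_i\alpha_i=1\}$ and $\bar\alpha:=(0,\dots,0,1)$. We put $q_t(z):=z^t$ if $\omega=0$ and $q_t:=T_t$ if $\omega=1$. In this section, $p_\alpha:=\sum_i\alpha_iq_{2i}$. In both cases, $|q_t|\le1$ on $[-1,1]$, $q_t(1)=1$, and
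\begin{equation}\label{eq:product}
q_{2i}\,q_{2j}=q_{i+j}^2+\omega\big(q_{|i-j|}^2-1\big).
\end{equation}
For $\omega=1$, this is the identity $\cos2a\cos2b=\cos^2(a+b)+\cos^2(a-b)-1$.

\begin{prop}\label{prop:id}
Let $f(x)=\fopt+\frac12\|x-\bar x\|_H^2$ and $g(x)=\bar x+M(x-\bar x)$, where $H\succeq0$ and $HM$ is symmetric. Then $f(x(\alpha))=\alpha^\top G\alpha$ for all $\alpha\in\mathcal A$.
\end{prop}
\begin{proof}
With $e:=x^0-\bar x$, we have $x^t-\bar x=q_t(M)e$ and $F_t=\fopt+\frac12\langle e,q_t(M)^2e\rangle_H$. By \eqref{eq:product},
\[ G_{ij}=\fopt+\tfrac12\langle q_{2i}(M)e,q_{2j}(M)e\rangle_H. \]
It remains to multiply by $\alpha_i\alpha_j$ and to sum over $i$ and $j$.
\end{proof}

The matrix $M=I-P^{-1}H$ satisfies this hypothesis for every $P\succ0$. For nonlinear problems, $\alpha^\top G\alpha$ is only a model of $f(x(\alpha))$. It is still exact at $\bar\alpha$, because $G_{mm}=F_{2m}$. We add a penalty that vanishes at $\bar\alpha$ and that locally dominates the model error. With $\psi(b):=b(1+b)^2$, this leads to Algorithm~\ref{alg:val}.

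\begin{algorithm}[ht]
\caption{One cycle of function value-based extrapolation}\label{alg:val}
\begin{algorithmic}[1]
\STATE Given $x^0$, compute $x^1,\dots,x^{2m}$ by \eqref{eq:base} and $G$ by \eqref{eq:G}. Stop if $F_1=F_0$.
\STATE Set $\eta=(F_0-F_1)^{5/4}$ and choose
\[ \hat\alpha\in\operatorname*{argmin}_{\alpha\in\mathcal A}~\alpha^\top G\alpha+\eta\,\psi(\|\alpha-\bar\alpha\|). \]
\STATE Set $\hat x=x(\hat\alpha)$. Let $\tilde x=x^{2m}$ if $\omega=0$ and $\tilde x=x^1$ if $\omega=1$.
\STATE If $f(\hat x)\le f(\tilde x)$, accept $\hat x$ as the start of the next cycle. Otherwise, use $\tilde x$.
\end{algorithmic}
\end{algorithm}

The subproblem has a solution because $\psi$ grows cubically. A cycle costs $2m$ evaluations of $g$ and $2m+1$ new evaluations of $f$. The weights are unchanged by affine changes of variables.

\subsection{Local Descent Properties}
For $x^0$ near $\xopt$, let $\bar x$ be a nearest point of $S$ and set
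\[ e:=x^0-\bar x,\qquad H:=\nabla^2f(\bar x),\qquad M:=g'(\bar x),\qquad\Delta:=f(x^0)-\fopt. \]
Our benchmark is
\begin{equation}\label{eq:Em}
E_m:=\min\big\{\tfrac12\|p(M)e\|_H^2:\ \deg p\le m,\ p(1)=1\big\}.
\end{equation}
This is the error after $m$ steps of $\PCG$, with preconditioner $P(\bar x)$, on the quadratic model of $f$ at $\bar x$. On that model, no scheme that forms affine combinations from $m$ evaluations of the linearized map can do better. This includes $\AAn$ with any memory and any norm. We also set
\[ \varrho_m:=\cosh\big(2m\sqrt{2/\kappa}\big)^{-2}. \]

\begin{thm}\label{thm:main}
Let \ref{A2} and \ref{A3} hold. There are a neighborhood $U$ of $\xopt$ and constants $c,C>0$, all independent of $m$ and $\omega$, such that for $x^0\in U$ with $0<\Delta\le c\,m^{-16}$, Algorithm~\ref{alg:val} satisfies:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $f(\hat x)\le f(x^{2m})$.
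\item $f(\hat x)-\fopt\le E_m+27\kappa^{3m}\Delta^{5/4}$.
\item $f(\hat x)-\fopt\le\varrho_m\Delta+C\kappa^{3m(1-\omega)}\Delta^{5/4}$.
\end{enumerate}
\end{thm}

For $\omega=0$, part (i) is an exact descent property relative to the plain iteration. It holds for every nearby starting point, including those with linearly dependent iterates. For $\omega=1$, the constant in the error term of (iii) does not grow with $m$. If $m$ is small compared with $\sqrt\kappa$, then $\varrho_m\approx1-8m^2/\kappa$, whereas $2m$ plain steps guarantee a factor of about $1-4m/\kappa$.

In the proofs, $c$, $C$, and the constants in $\cO(\cdot)$ depend only on the data in \ref{A2} and \ref{A3}, and they may change from line to line. We take $U$ to be the ball around $\xopt$ with one quarter of the radius of $\mathbb B$. Then $\bar x$ stays away from the boundary of $\mathbb B$, and $\nabla f(\bar x)=0$. We write
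\[ P:=P(\bar x),\qquad\delta:=\|e\|_P,\qquad E(\alpha):=\tfrac12\|p_\alpha(M)e\|_H^2. \]
The matrix $M$ is self-adjoint in the $P$-inner product and has its spectrum in $[0,1]$. The norms $\|\cdot\|_P$ and $\|\cdot\|$ are uniformly equivalent.

\begin{lem}\label{lem:model}
If $m^2\delta\le c$, then $\|x^t-\bar x\|_P\le2\delta$ for all $t\le2m$, and every $\alpha\in\mathcal A$ satisfies
\begin{equation}\label{eq:err1}
\big|\alpha^\top G\alpha-\fopt-E(\alpha)\big|\le Cm^2\delta^3\|\alpha\|_1^2.
\end{equation}
If in addition $\|\alpha\|_1\delta\le c$, then
\begin{equation}\label{eq:err2}
\big|f(x(\alpha))-\alpha^\top G\alpha\big|\le Cm^2\delta^3\|\alpha\|_1^2\,\|\alpha-\bar\alpha\|_1.
\end{equation}
\end{lem}
\begin{proof}
Put $d_t:=x^t-\bar x-q_t(M)e$. Then $d_0=0$, $d_1=\xi_0$, and
\[ d_{t+1}=(1+\omega)Md_t-\omega d_{t-1}+\xi_t, \]
where $\|\xi_t\|_P\le C\|x^t-\bar x\|_P^2$ as long as $x^t\in\mathbb B$. Hence $d_t=\sum_{j<t}u_{t-1-j}(M)\xi_j$, with $u_j(z)=z^j$ if $\omega=0$ and $u_j=U_j$ if $\omega=1$. In both cases, $|u_j|\le j+1$ on $[0,1]$. Suppose that $\|x^j-\bar x\|_P\le2\delta$ for all $j<t\le2m$. Then
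\begin{equation}\label{eq:dt}
\|d_t\|_P\le Cm^2\delta^2\le\delta
\end{equation}
if $c$ is small, and so $\|x^t-\bar x\|_P\le2\delta$. The first claim follows by induction.

Taylor's formula and \eqref{eq:dt} give $F_t=\fopt+\frac12\|q_t(M)e\|_H^2+\cO(m^2\delta^3)$. Since $HM$ is symmetric, \eqref{eq:product} yields
\begin{equation}\label{eq:Gij}
G_{ij}=\fopt+\tfrac12\langle q_{2i}(M)e,q_{2j}(M)e\rangle_H+\cO(m^2\delta^3).
\end{equation}
This proves \eqref{eq:err1}.

For \eqref{eq:err2}, set $\gamma:=\alpha-\bar\alpha$, $a:=\|\alpha\|_1\ge1$, and $\alpha^\tau:=\bar\alpha+\tau\gamma$ for $\tau\in[0,1]$. Then $\|\alpha^\tau\|_1\le a$ and $\|x(\alpha^\tau)-\bar x\|_P\le2a\delta$, so $x(\alpha^\tau)\in\mathbb B$. By \eqref{eq:dt} and $\sum_i\gamma_i=0$, we have
\[ \nabla f(x(\alpha^\tau))=Hp_{\alpha^\tau}(M)e+\cO(m^2a^2\delta^2),\qquad
\frac{d}{d\tau}x(\alpha^\tau)=p_\gamma(M)e+\cO(m^2\delta^2\|\gamma\|_1). \]
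Moreover, $Hp_{\alpha^\tau}(M)e=\cO(a\delta)$ and $\frac{d}{d\tau}x(\alpha^\tau)=\cO(\delta\|\gamma\|_1)$. Therefore,
\[ \frac{d}{d\tau}f(x(\alpha^\tau))=\langle p_{\alpha^\tau}(M)e,p_\gamma(M)e\rangle_H+\cO(m^2\delta^3a^2\|\gamma\|_1). \]
By \eqref{eq:Gij} and $\sum_i\gamma_i=0$, the derivative $2\gamma^\top G\alpha^\tau$ of $(\alpha^\tau)^\top G\alpha^\tau$ has the same expansion. Both functions equal $F_{2m}$ at $\tau=0$. Integration over $[0,1]$ gives \eqref{eq:err2}.
\end{proof}

The next lemma shows that even polynomials of degree $2m$ are at least as good as arbitrary polynomials of degree $m$.

\begin{lem}\label{lem:poly}
There is $\alpha\in\mathcal A$ with $E(\alpha)\le E_m$ and $\|\alpha\|\le\kappa^m$. There is also $\alpha\in\mathcal A$ with $E(\alpha)\le\frac12\varrho_m\|e\|_H^2$ and $\|\alpha\|\le\sqrt2\,\kappa^{m(1-\omega)}$.
\end{lem}
\begin{proof}
Let $\mu:=1-1/\kappa$. The eigenvectors of $M$ for the eigenvalue $1$ lie in the kernel of $H$. Hence $\|p(M)e\|_H^2=\int p^2\,d\nu$ for a finitely supported measure $\nu\ge0$ on $[0,\mu]$.

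For $k\le m$ and $z_1,\dots,z_k\in[0,\mu]$, consider
\begin{equation}\label{eq:even}
\tilde p(z):=\prod_{i=1}^k\frac{z^2-z_i^2}{1-z_i^2}.
\end{equation}
This polynomial is even and satisfies $\tilde p(1)=1$, so $\tilde p=p_\alpha$ for some $\alpha\in\mathcal A$. The monomial coefficients of the $i$-th factor have $\ell_1$-norm $(1+z_i^2)/(1-z_i^2)\le1/(1-z_i)\le\kappa$. Each monomial $z^{2j}$ is a convex combination of $T_0,T_2,\dots,T_{2j}$. Thus $\|\alpha\|\le\|\alpha\|_1\le\kappa^m$ for both values of $\omega$.

Problem \eqref{eq:Em} has a minimizer $p(z)=\prod_{i\le k}(z-z_i)/(1-z_i)$ with $k\le m$ and all $z_i\in[0,\mu]$. Indeed, if $\nu$ has at most $m$ atoms, we take them as the zeros. Otherwise, the optimality conditions say that $p$ is the $m$-th orthogonal polynomial of $(1-z)\,d\nu(z)$, whose zeros lie in $[0,\mu]$. With these $z_i$ in \eqref{eq:even}, we obtain
\[ |\tilde p(z)|=|p(z)|\prod_{i=1}^k\frac{z+z_i}{1+z_i}\le|p(z)|\qquad\text{for }z\in[0,1]. \]
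This proves the first claim.

For the second claim, take $\tilde p(z)=T_{2m}(z/\mu)/T_{2m}(1/\mu)$, which also has the form \eqref{eq:even}. Comparing power series shows that $\cosh\sqrt{2/\kappa}\le1/\mu$. Hence $\tilde p^{\,2}\le\varrho_m$ on $[0,\mu]$. If $\omega=1$, then $|\tilde p|\le1$ on $[-1,1]$ and Parseval's identity give $\alpha_0^2+\frac12\sum_{i\ge1}\alpha_i^2\le1$. Thus $\|\alpha\|\le\sqrt2$ in this case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \ref{A2}, the ratio $\Delta/\delta^2$ is bounded above and below by positive constants, and $\Delta=\frac12\|e\|_H^2+\cO(\delta^3)$. Since $\|Me\|_H^2\le(1-1/\kappa)\|e\|_H^2$, we obtain $\Delta/(2\kappa)\le F_0-F_1\le\Delta$ for small $\Delta$. Hence
\begin{equation}\label{eq:eta}
(2\kappa)^{-5/4}\Delta^{5/4}\le\eta\le\Delta^{5/4}\qquad\text{and}\qquad m^4\delta^3/\eta=\cO(m^4\Delta^{1/4}).
\end{equation}
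The hypothesis $\Delta\le c\,m^{-16}$ makes the last quantity, as well as $m^2\delta$, as small as we wish.

For $\alpha\in\mathcal A$, write $b:=\|\alpha-\bar\alpha\|$. Then $\|\alpha-\bar\alpha\|_1\le\sqrt{m+1}\,b$ and $\|\alpha\|_1\le\sqrt{m+1}\,(1+b)$. Lemma~\ref{lem:model} and \eqref{eq:eta} give
\begin{align}
\big|\alpha^\top G\alpha-\fopt-E(\alpha)\big|&\le\tfrac12\eta(1+b)^2,\label{eq:a}\\
f(x(\alpha))&\le\alpha^\top G\alpha+\eta\psi(b).\label{eq:b}
\end{align}
Here, \eqref{eq:a} holds on all of $\mathcal A$, while \eqref{eq:b} requires $\|\alpha\|_1\delta$ to be below the threshold of Lemma~\ref{lem:model}.

We check this requirement for $\hat\alpha$. Let $\hat b:=\|\hat\alpha-\bar\alpha\|$. Comparing $\hat\alpha$ with $\bar\alpha$ in the subproblem and using \eqref{eq:a} and $E\ge0$, we find
\[ \eta\big(\hat b-\tfrac12\big)(1+\hat b)^2\le F_{2m}-\fopt\le C\Delta. \]
By \eqref{eq:eta}, this implies $1+\hat b\le C\Delta^{-1/12}$. Consequently,
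\begin{equation}\label{eq:step}
\|\hat\alpha\|_1\delta\le C\sqrt m\,\Delta^{5/12},
\end{equation}
which is small by hypothesis. Thus \eqref{eq:b} applies to $\hat\alpha$, and the minimality of $\hat\alpha$ yields
\begin{equation}\label{eq:oracle0}
f(\hat x)\le\alpha^\top G\alpha+\eta\psi(\|\alpha-\bar\alpha\|)\qquad\text{for all }\alpha\in\mathcal A.
\end{equation}
The choice $\alpha=\bar\alpha$ proves (i). For general $\alpha$, we insert \eqref{eq:a} and use $1+b\le2+\|\alpha\|$ to obtain
\[ f(\hat x)-\fopt\le E(\alpha)+(2+\|\alpha\|)^3\Delta^{5/4}. \]
Parts (ii) and (iii) follow from the two choices of $\alpha$ in Lemma~\ref{lem:poly} and from $\frac12\|e\|_H^2\le\Delta+C\Delta^{3/2}$.
\end{proof}

\subsection{Global Convergence and Transition to the Local Phase}
\begin{thm}\label{thm:global}
Let \ref{A1} hold and fix $m$ and $\omega$. Suppose that Algorithm~\ref{alg:val} does not stop, and let $y^j$ be the starting point of its $j$-th cycle. Then every accumulation point of $\{y^j\}_j$ is a fixed point of $g$. If \ref{A2} and \ref{A3} hold at an accumulation point $\xopt$, then $y^j\to\xopt$ and
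\[ \limsup_{j\to\infty}\frac{f(y^{j+1})-\fopt}{f(y^j)-\fopt}\le\varrho_m. \]
If, moreover, $\omega=0$, then all but finitely many extrapolated points are accepted.
\end{thm}
\begin{proof}
By construction, $f(y^{j+1})\le f(g(y^j))<f(y^j)$. If a subsequence converges to $y$, then $f(y^j)$ decreases to $f(y)$. By continuity, $f(g(y))=f(y)$, and \ref{A1} gives $g(y)=y$.

Now let $\xopt$ be as stated. Then $\Delta_j:=f(y^j)-\fopt$ is positive and tends to zero. Fix $\varrho\in(\varrho_m,1)$. For all large $j$ with $y^j\in U$, Theorem~\ref{thm:main}(iii), Lemma~\ref{lem:model}, and \eqref{eq:step} show that
\[ \Delta_{j+1}\le\varrho\Delta_j\qquad\text{and}\qquad\|y^{j+1}-y^j\|\le C\sqrt m\,\Delta_j^{5/12}. \]
Choose a large index $j$ for which $y^j$ is close to $\xopt$. Summing the geometric series, we see by induction that all later points stay in $U$ and form a Cauchy sequence. Its limit must be $\xopt$. The remaining claims follow from parts (iii) and (i) of Theorem~\ref{thm:main}.
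\end{proof}

For $m=\lceil\sqrt\kappa\,\rceil$, we have $\varrho_m<1/70$. Asymptotically, Algorithm~\ref{alg:val} then needs $\cO(\sqrt\kappa)$ evaluations of $g$ and $f$ per digit, with an absolute constant. The iterates of a cycle need not be stored. Since the weights depend only on scalars, $\hat x$ can be accumulated in a second pass through \eqref{eq:base}, using a fixed number of vectors and twice as many evaluations of $g$.

\subsection{Optimality of the Factor Two}
Theorem~\ref{thm:main}(ii) uses $2m$ steps to match $m$ steps of $\PCG$. Even with one more plain step, no rule based on the objective values can match $m+1$ steps.

\begin{prop}\label{prop:two}
Consider any rule that maps the values $F_0,\dots,F_{2m+1}$ of the plain iteration to weights $\alpha_0,\dots,\alpha_{2m+1}$ with sum one. There are a quadratic $f$ on $\R^{m+1}$ with $0\prec\nabla^2f\prec I$ and a starting point such that, for $g(x)=x-\nabla f(x)$, we have $E_{m+1}=0$ but $f(\sum_t\alpha_tx^t)>\fopt$.
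\end{prop}
\begin{proof}
Let $k:=m+1$. For $\fopt\in\R$, $w_1,\dots,w_k>0$, and distinct $z_1,\dots,z_k\in(0,1)$, set
\[ \lambda_i:=1-\sqrt{z_i},\qquad f(x):=\fopt+\tfrac12{\sum}_i\lambda_ix_i^2,\qquad x^0_i:=\sqrt{2w_i/\lambda_i}. \]
Then $E_k=0$ and $F_t=\fopt+\sum_iw_iz_i^t$.

The map $(\fopt,w,z)\mapsto(F_0,\dots,F_{2k})$ has a nonsingular Jacobian. Indeed, a vector in its left kernel defines a polynomial of degree at most $2k$ with a zero at $1$ and a double zero at each $z_i$, and this polynomial must vanish. By the inverse function theorem, there is a curve of parameters along which $F_{2k}$ varies while $F_0,\dots,F_{2k-1}$ stay fixed. The vector $z$ is not constant on this curve, since for fixed $z$ the values $F_0,\dots,F_k$ determine $\fopt$ and $w$.

The rule returns the same polynomial $p(z)=\sum_t\alpha_tz^t$ along the whole curve. As $p(1)=1$, it has finitely many zeros. Hence $p(\sqrt{z_i})\ne0$ for some $i$ at some point of the curve. There, $f(\sum_t\alpha_tx^t)-\fopt=\sum_iw_i\,p(\sqrt{z_i})^2>0$.
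\end{proof}

\section{Conclusion}
On convex quadratics, restarted $\AAn$ is a descent method for all problems majorized by $P$ exactly when its least-squares norm is a multiple of the $P$-norm. Any mismatch can cause long runs of rejected steps, divergence without a safeguard, and, for even memory, the loss of the speed-up with one. The objective values along a smooth $\MM$ run contain the information that the residuals lack. Weights computed from them give exact local descent and, up to higher-order terms and an optimal factor two in the number of steps, the progress of $\PCG$.

The results have limits. Section~\ref{sec:neg} treats unregularized weights, does not quantify how large $\kappa$ must be, and proves Theorem~\ref{thm:safe} only for even memory. The acceleration results of Section~\ref{sec:pos} are local and assume exact function values. Since Algorithm~\ref{alg:val} relies on differences of these values, its behavior in finite precision needs a separate study, and we have not tested it numerically.

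\end{document}
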